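\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\seq}{\Rightarrow}
\newcommand{\imp}{\rightarrow}
\newcommand{\voc}{\mathsf{voc}}
\newcommand{\vocpn}{\mathsf{voc}^{\pm}}
\newcommand{\Side}{\mathsf{Side}}
\newcommand{\Main}{\mathsf{Main}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\rw}{\;\triangleright\;}
\newcommand{\rwz}{\;\triangleright_0\;}
\newcommand{\BD}{\ensuremath{\mathrm{BD}_2}}

\title{Termination and Polarity in Finite Single-Succedent Semi-Analytic
Calculi:\\ A Classification of the Intermediate Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maehara's interpolation method applies to every single-succedent semi-analytic
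sequent calculus. Hence at most seven intermediate propositional logics have
such a calculus. Stronger forms of interpolation are derived from further
properties of the calculus: Craig-Lyndon interpolation from preservation of
polarity, and uniform interpolation from termination. We determine which
intermediate logics, in the language with primitive negation, have a finite
single-succedent semi-analytic calculus with these properties. Exactly five have
a polarity-preserving one: intuitionistic logic, G\"odel-Dummett logic, the
logic of depth two, the logic of here and there (HT), and classical logic.
Exactly the same five have a terminating one. Only intuitionistic and classical
logic have one with both properties. In particular, the logics KC and GSc have
neither kind, although they enjoy uniform Lyndon interpolation. For HT we obtain
Craig-Lyndon interpolants in a single stage and without an auxiliary operator.
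\end{abstract}

\section{Introduction}

The \emph{logic of here and there (HT)} is the intermediate logic that captures
strong equivalence of answer set programs \cite{lpv}. Craig-Lyndon interpolation
for HT underlies the synthesis of such programs \cite{hw}. Wernhard \cite{w1}
extracts these interpolants from proofs in a terminating variation of Mints'
multi-succedent system \cite{mints}. His construction, developed further in
\cite{w2}, has two stages. Maehara's method \cite{maehara} first yields a formula
with an additional operator ``not here'', which a conversion then removes. He
leaves open whether the second stage is really needed.

This is an instance of a general question: which intermediate logics have a
well-behaved calculus to which Maehara's method applies as it stands? The
established general format for such calculi is that of the single-succedent
\emph{semi-analytic} calculi of Akbar Tabatabai and Jalali \cite{tj1}, which
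extends the format of Iemhoff \cite{iemhoff}. A rule has one principal formula
and may replace it by arbitrary formulas in the same variables. A semi-analytic
calculus yields Craig interpolation \cite{tj1}, and a terminating one yields
uniform interpolation \cite{iemhoff,tj2}. By Maksimova's theorem
\cite{maksimova}, this excludes all but seven intermediate logics. See
\cite{survey} for a survey.

As pointed out in \cite{tj1}, this line of argument is silent about logics that
do have interpolation. Passing to uniform or Lyndon interpolation does not help,
since all seven logics have uniform Lyndon interpolation \cite{kurahashi}. Our
objective is to decide the seven cases, for termination, for preservation of
polarity, and for their combination. Table~\ref{tab} shows the outcome.

\begin{table}[h]
\centering
\caption{Existence of a finite single-succedent semi-analytic calculus.}
\label{tab}
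\smallskip
\begin{tabular}{lccccccc}
\toprule
 & IPC & KC & LC & \BD & GSc & HT & CPC\\\midrule
polarity-preserving & yes & no & yes & yes & no & yes & yes\\
terminating         & yes & no & yes & yes & no & yes & yes\\
both at once        & yes & no & no  & no  & no & no  & yes\\\bottomrule
\end{tabular}
\end{table}

The entries for IPC and CPC rest on familiar systems
\cite{dyckhoff92,smullyan}. The other five columns are our contribution. For HT
they show that the second stage can be dropped, and that in this format a
polarity-preserving calculus cannot terminate. For LC they give Craig-Lyndon
interpolation with ordinary sequents, where Kuznets and Lellmann \cite{kl} use
linear nested sequents. The negative entries rest on two observations. A finite
calculus inspects a formula only to a bounded depth. And renaming occurrences of
an atom apart cannot lengthen the decomposition of a formula.

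We first fix the logics (Sect.~\ref{sec-logics}) and the rule format
(Sect.~\ref{sec-rules}), and recall Maehara's method (Sect.~\ref{sec-maehara}).
Then we construct the calculi (Sect.~\ref{sec-pos}), exclude GSc and KC
(Sect.~\ref{sec-neg}), and treat the combination of both properties, which
completes the classification (Sect.~\ref{sec-both}). Open issues are collected
in Sect.~\ref{sec-concl}.

\section{Logics}
\label{sec-logics}

Formulas are built from atoms and $\bot$ with $\lnot,\land,\lor,\imp$. As in
\cite{w1}, negation is primitive. We write $\top$ for $\lnot\bot$. The
\emph{depth} of a subformula occurrence is the number of connectives above it.
Its \emph{polarity} is positive at the top and is reversed by $\lnot$ and by the
first argument of $\imp$. The set of atoms of $A$ is $\voc(A)$, and $\vocpn(A)$
is the set of pairs of a polarity and an atom that occurs in $A$ with this
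polarity. A formula is \emph{positive} (\emph{negative}) if all its atom
occurrences are. Truth is monotone in positive and antitone in negative
occurrences.

An \emph{intermediate logic} $L$ is a consistent extension of intuitionistic
logic that is closed under substitution and modus ponens. A \emph{sequent}
$\Gamma\seq\Delta$ consists of finite multisets with $|\Delta|\le1$. It is
\emph{valid} in $L$, written $\Gamma\models\Delta$, if
$\bigwedge\Gamma\imp\bigvee\Delta$ is in $L$. A world of a Kripke model
\emph{refutes} the sequent if it forces $\bigwedge\Gamma$ but not
$\bigvee\Delta$. By Glivenko's theorem, a sequent with empty succedent is valid
iff its antecedent is classically inconsistent.

\begin{thm}[Maksimova \cite{maksimova}]
\label{thm-maks}
The intermediate logics with Craig interpolation are the logics of the following
classes of finite rooted posets: all (IPC); those with a greatest world (KC);
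chains (LC); those in which each world other than the root is maximal (\BD);
those of the latter with at most two maximal worlds (GSc); those with at most two
worlds (HT); and those with one world (CPC).
\end{thm}

We also use \emph{valuations} in $[0,1]$. Here $\land$ and $\lor$ are minimum and
maximum, $\bot$ is $0$, $\lnot A$ is $A\imp\bot$, and $A\imp B$ has the value $1$
if $A\le B$ and that of $B$ otherwise. \emph{True} means value $1$. A sequent is
valid in LC iff each valuation that makes $\bigwedge\Gamma$ true makes
$\bigvee\Delta$ true. The same holds for HT with the values $0,\frac12,1$.

\section{Axioms and Rules}
\label{sec-rules}

\paragraph{Semi-Analytic Calculi.}
A \emph{schema} is a formula with metavariables in place of atoms. A metavariable
may be restricted to stand for atoms only.

\begin{defn}
A \emph{left rule} has a conclusion $\Gamma_1,\dots,\Gamma_m,\alpha\seq\Delta$
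and finitely many premises. Each is a \emph{main premise}
$\Gamma_i,\Sigma\seq\Delta$ or a \emph{side premise}
$\Gamma_i,\Sigma\seq\Lambda$. A \emph{right rule} has a conclusion
$\Gamma_1,\dots,\Gamma_m\seq\alpha$ and only side premises. Here the $\Gamma_i$
and $\Delta$ are unrestricted context variables, $\alpha$ is the \emph{principal}
schema, and $\Sigma,\Lambda$ are multisets of schemas, depending on the premise,
with $|\Lambda|\le1$. All their metavariables occur in $\alpha$. An \emph{axiom}
is a sequent of schemas that all have the same metavariables, possibly with
context variables. Formulas outside the contexts are \emph{displayed}. A
\emph{calculus for $L$} is a finite set of such axioms and rules that derives
exactly the sequents valid in $L$.
\end{defn}

This covers the left, right and context-sharing semi-analytic rules and the
focused axioms of \cite{tj1}.\footnote{A left rule in \cite{tj1} may have several
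succedent variables, of which at most one is nonempty in an instance. It has the
same instances as finitely many of our rules. The identity axiom of \cite{tj1}
has no context. Our axiom $\Gamma,A\seq A$ can be replaced by it together with
weakening.} From now on, \emph{calculus} always has this meaning. For a rule or
rule instance we put
\[
\Side=\bigwedge_{\text{side premises}}
 \bigl({\textstyle\bigwedge\Sigma\imp\bigvee\Lambda}\bigr),
\qquad
\Main=\bigvee_{\text{main premises}}{\textstyle\bigwedge\Sigma}.
\]
Its \emph{residue} $\rho$ is $\Side\imp\Main$ for a left rule and $\Side$ for a
right rule.

\begin{defn}
A calculus is \emph{polarity-preserving} if $\vocpn(\rho)\subseteq\vocpn(\alpha)$
for each rule. It is \emph{terminating} if there is no infinite sequence of
sequents in which each member is the conclusion of a rule instance that has the
next member as a premise.
\end{defn}

The first condition says that no metavariable acquires a new polarity in a
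premise, where changing the side of the sequent counts as a reversal.

\paragraph{Soundness of Rules.}

\begin{lem}
\label{lem-sound}
Consider a calculus for $L$ and an instance of one of its axioms or rules, where
restrictions to atoms may be ignored.
\begin{enumerate}
\item The displayed part of an axiom is valid. For a left rule
$\alpha\models\rho$, and for a right rule $\rho\models\alpha$.
\item If a world $w$ of a model of $L$ refutes the conclusion of a rule, then $w$
refutes a main premise or some $v\ge w$ refutes a side premise.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Since $L$ is closed under substitution, we may instantiate the metavariables
by distinct atoms. For an axiom take empty contexts. For a rule put
$\Gamma_i:=\Side$ and $\Delta:=\Main$. All premises are then valid, hence
derivable. So the conclusion is derivable, hence valid.

(2) If $w$ does not force $\Side$, then some $v\ge w$ refutes a side premise.
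Otherwise, by (1), the rule is a left rule and $w$ forces $\Main$.
\end{proof}

\paragraph{Rank.}
A \emph{signed formula} is a formula together with a side, antecedent or
succedent. Its \emph{children} are the signed formulas displayed in premises of
rule instances in which it is principal. There are finitely many, since the
principal formula determines the values of all metavariables.
\emph{Descendants} are obtained by passing to children zero or more times.

\begin{lem}
\label{lem-rank}
In a terminating calculus the chains of children from a signed formula $A$ have a
greatest length, the \emph{rank} of $A$. If the substitution $\tau$ maps atoms to
atoms, then the rank of $A$ is at most that of $A\tau$.
\end{lem}
\begin{proof}
A rule with a premise applies backwards to every sequent that contains the
principal formula on the proper side. So an infinite chain of children would
contradict termination, and K\"onig's lemma gives the bound. The substitution
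$\tau$ maps chains from $A$ to chains from $A\tau$.
\end{proof}

\paragraph{Depth.}
For a given calculus, $k\ge1$ always denotes a bound on the depth of all
occurrences in its schemas.

\begin{lem}
\label{lem-lift}
Let the substitution $\tau$ be injective on formulas over $\voc(A)$ and fix all
atoms that have an occurrence of depth at most $k$ in $A$. If $A\tau$ is principal
in a rule instance, then the displayed formulas of that instance are the
$\tau$-images of those of an instance with principal formula $A$.
\end{lem}
\begin{proof}
Up to depth $k$, the formulas $A$ and $A\tau$ carry the same symbols. If a
metavariable is repeated in the principal schema, then the corresponding
subformulas of $A\tau$ are equal, and by injectivity so are those of $A$. Hence the
schema matches $A$, and the match with $A\tau$ is this match followed by $\tau$.
\end{proof}

\section{Interpolating Calculi -- Maehara's Method}
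\label{sec-maehara}

We recall the construction behind the interpolation theorem of \cite{tj1}. Split
the antecedent of a derived sequent by \emph{provenance} into $\Gamma^\LL$ and
$\Gamma^\RR$. The succedent has provenance $\RR$. By induction on the derivation we
define a formula $H$ over the atoms common to both parts such that
$\Gamma^\LL\models H$ and $\Gamma^\RR,H\models\Delta$.

For an axiom, $H$ is $\bot$ if all displayed formulas have provenance $\LL$, and
otherwise the conjunction of those that have it. For a rule, the displayed formulas
of the premises inherit the provenance of the principal formula. If this is $\RR$,
then $H$ is the conjunction of the interpolants of the premises. If it is $\LL$, we
exchange the two provenances in the side premises and put
\[
H=\bigwedge_{\text{side premises}}H_i\;\imp\bigvee_{\text{main premises}}H_j .
\]
In the last case the $\LL$-part together with the $H_i$ entails $\Side$, hence
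$\Main$ by Lemma~\ref{lem-sound}, hence $\bigvee H_j$. The $\RR$-part entails each
$H_i$, and with any $H_j$ it entails the succedent. The other cases are immediate
from Lemma~\ref{lem-sound}.

Thus a logic with a calculus has Craig interpolation. Suppose that the calculus is
polarity-preserving and that its axioms are among
\[
\Gamma,A\seq A,\qquad \Gamma,\bot\seq\Delta,\qquad \Gamma,A,\lnot A\seq\Delta .
\]
Then the same induction gives $\vocpn(H)\subseteq\vocpn(\bigwedge\Gamma^\LL)\cap
\vocpn(\bigwedge\Gamma^\RR\imp\bigvee\Delta)$. So a derivation of $A\seq B$ directly
yields a Craig-Lyndon interpolant. The calculi of the next section use only these
axioms.

\section{Calculi for Five Logics}
\label{sec-pos}

\begin{thm}
\label{thm-pos}
IPC and CPC have a calculus that is terminating and polarity-preserving. Each of
\BD, HT and LC has a terminating calculus and a polarity-preserving calculus.
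\end{thm}

The proof takes up this section. We write
$\alpha\rw\Sigma_1\mid\dots\mid\Sigma_m$ for the rule with conclusion
$\Gamma,\alpha\seq\Delta$ and premises $\Gamma,\Sigma_i\seq\Delta$. With
$\triangleright_0$ in place of $\triangleright$, the premises have an empty
succedent. A rule is \emph{invertible} if validity of the conclusion implies
validity of the premises. By inspection, all rules below preserve polarity, except
for (T1) and (T2).

\subsection{Common Rules, IPC and CPC}

The \emph{basic rules} are the axioms $\Gamma,A\seq A$ and
$\Gamma,\bot\seq\Delta$, the rules $A\land B\rw A,B$ and $A\lor B\rw A\mid B$,
and the following, where $p$ is an atom.
\[
\frac{\Gamma\seq p\quad\ \Gamma,C\seq\Delta}{\Gamma,p\imp C\seq\Delta}\,(\mathrm{At})
\qquad
\frac{\Gamma\seq A\quad\ \Gamma\seq B}{\Gamma\seq A\land B}
\qquad
\frac{\Gamma,A\seq B}{\Gamma\seq A\imp B}
\qquad
\frac{\Gamma\seq A_i}{\Gamma\seq A_1\lor A_2}
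\]
The \emph{currying rules} are
\[
(A\land B)\imp C\rw A\imp(B\imp C),\qquad
(A\lor B)\imp C\rw A\imp C,\;B\imp C .
\]
The \emph{refutation rules} are the axiom $\Gamma,A,\lnot A\seq\Delta$ and
\begin{gather*}
A\imp B\rwz\lnot A\mid B,\qquad \lnot\lnot A\rwz A,\qquad
\lnot(A\imp B)\rwz A,\lnot B,\\
\lnot(A\land B)\rwz\lnot A\mid\lnot B,\qquad
\lnot(A\lor B)\rwz\lnot A,\lnot B .
\end{gather*}
They are sound by Glivenko's theorem. With the basic rules for $\bot,\land,\lor$
in the antecedent they form the classical tableau system \cite{smullyan}, which
derives $\Gamma\seq\Delta$ whenever $\Gamma$ is classically inconsistent.

The \emph{weight} of a formula is the sum of the weights of its symbols: $6$ for
$\land$, $5$ for $\imp$, and $1$ for atoms, $\bot$, $\lnot$ and $\lor$. Multisets of
weights are compared in the well-founded multiset order.

For CPC take the tableau system and the rule that infers $\Gamma\seq A$ from
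$\Gamma,\lnot A\seq{}$. This calculus is sound and complete. It terminates, since
the pair of $|\Delta|$ and the multiset of weights of $\Gamma$ decreases
lexicographically.

For IPC take the basic rules, the currying rules and
\[
\frac{\Gamma,B\imp C\seq A\imp B\qquad\Gamma,C\seq\Delta}
     {\Gamma,(A\imp B)\imp C\seq\Delta}.
\]
Here, and later for LC, we treat $\lnot A$ as $A\imp\bot$, also in weights.
Formally, we add the finitely many variants of each rule in which some implications
of the principal schema have the consequent $\bot$ and are written as negations.
The calculus is sound and contains Dyckhoff's complete system \cite{dyckhoff92},
whose atomic rule is the case of (At) with $p\in\Gamma$. Each rule decreases the
multiset of weights of the whole sequent.

\subsection{Calculi for \BD\ and HT}

\paragraph{Rules.}
Let $A\supset B$ abbreviate $\lnot\lnot(\lnot A\lor B)$. A world forces it iff all
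maximal worlds above force $A\imp B$. Both calculi for \BD\ contain the basic,
currying and refutation rules and
\begin{gather*}
(A\imp B)\imp C\rw (A\supset B)\imp C\;\mid\;A,\;B\imp C\quad({\imp}{\imp})
\qquad\qquad
\frac{\Gamma,A\seq}{\Gamma\seq\lnot A}\,(\lnot)\\[1ex]
\frac{\Gamma\seq A\lor E\qquad\Gamma\seq B\lor E}{\Gamma\seq(A\land B)\lor E}
\,({\land}{\lor})
\qquad
\frac{\Gamma,A\seq B\lor E\qquad\Gamma\seq(A\supset B)\lor E}
     {\Gamma\seq(A\imp B)\lor E}\,({\imp}{\lor}).
\end{gather*}
Both calculi for HT contain in addition
\[
\lnot A\imp C\rw\lnot\lnot A\mid C
\qquad\text{and}\qquad
\frac{\Gamma,\lnot\lnot A\seq E}{\Gamma\seq\lnot A\lor E},
\]
whereas both calculi for \BD\ contain in addition
\[
\frac{\Gamma,A\seq\qquad\Gamma,C\seq\Delta}{\Gamma,\lnot A\imp C\seq\Delta}
\,({\lnot}{\imp}).
\]
The \emph{polarity-preserving calculi} are completed by
\[
\frac{\Gamma\seq B\lor A}{\Gamma\seq A\lor B}
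\qquad
\frac{\Gamma\seq A\lor(B\lor E)}{\Gamma\seq(A\lor B)\lor E}.
\tag{AC}
\]
The \emph{terminating calculi} are completed instead by the following rule with four
premises, where $D=(A_1\lor A_2)\lor A_3$ and $Z_i=A_i\lor\lnot A_i$.
\[
\frac{\Gamma,D\imp Z_i\seq Z_i\quad(i=1,2,3)\qquad\quad\Gamma,\lnot D\seq}
     {\Gamma\seq D}
\tag{T1}
\]
Each right rule for a disjunction is also included with the two disjuncts of its
conclusion exchanged.

\paragraph{Soundness and Invertibility.}
Let $w$ be a world whose proper successors are maximal. If $w$ does not force $A$,
then $A\imp B$ and $A\supset B$ agree at $w$ and above. Distinguishing whether $w$
forces $A$ thus shows that $({\imp}{\imp})$ and $({\imp}{\lor})$ are sound. For (T1)
let $w$ refute $\Gamma\seq D$. If $w$ forces all $\lnot A_i$, it refutes the last
premise. Otherwise some $Z_i$ fails at $w$. As $Z_i$ holds at all maximal worlds and
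$D$ fails at $w$, the world $w$ forces $D\imp Z_i$ and refutes the $i$-th premise.
The two rules for HT are sound because of $\lnot A\lor\lnot\lnot A$. The remaining
rules are intuitionistically sound.

Leave aside (At), $({\lnot}{\imp})$, the refutation rules and the choice of a
disjunct in the succedent. For all other rules, a world that refutes a premise
refutes the conclusion. We refer to these, without (AC), as the invertible rules.

\paragraph{Termination.}
Let $g$ be $0$ on atoms, on $\bot$ and on the empty succedent. Let $g(\lnot A)=1$ and
$g(A\circ B)=g(A)+g(B)+2$ for binary $\circ$. The \emph{measure} of
$\Gamma\seq\Delta$ is the lexicographic pair of $g(\Delta)$ and the multiset of
weights of $\Gamma$. The rules (AC) leave it unchanged. All other right rules
decrease $g$. A left rule does not increase $g$ and replaces its principal formula
by lighter ones; note that $A\supset B$ is lighter than $A\imp B$. So the calculi
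without (AC) terminate.

\paragraph{Completeness.}
We derive a valid sequent $\Gamma\seq\Delta$ by induction on its measure. Read
backwards, (AC) transforms $(A\lor B)\lor E$ into $A\lor(B\lor E)$, and in two more
steps into $B\lor(E\lor A)$. So it can move any member of a nested disjunction to the
front. If an invertible rule applies, possibly after such steps, we use the
induction hypothesis. If $\Gamma$ is classically inconsistent, we use the tableau
system. Assume that neither is the case.

Call atoms, $\bot$ and negations \emph{simple}. Now $\Gamma$ consists of simple
formulas and implications $\ell\imp C$ with simple $\ell$, and $\Delta$ is empty or a
disjunction of one or more simple formulas $\ell$. Call these formulas $\ell$ the
\emph{demands}. In the case of HT no demand is a negation.

Form a model over the atoms of the sequent whose root forces just the atoms that are
members of $\Gamma$. Above the root put, as maximal worlds, all classical models of
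$\Gamma$ for \BD, and one of them for HT. If the root forced no demand, it would
refute the sequent. So it forces a demand $\ell$. Then $\ell$ is an atom in $\Gamma$,
or the logic is \BD, $\ell=\lnot A$, and $\Gamma,A$ is classically inconsistent.

If $\ell$ is a disjunct of $\Delta$, we select it and finish with an axiom, or with
$(\lnot)$ and the tableau system. If $\ell\imp C$ is in $\Gamma$, we apply (At) or
$({\lnot}{\imp})$. The side premise is an axiom or has an inconsistent antecedent,
since $A$ entails the removed formula $\lnot A\imp C$. The main premise is valid,
since $C\models\ell\imp C$, and has a smaller measure.

\subsection{Calculi for LC}

\paragraph{Rules.}
We decompose implications by invertible rules, in the manner of \cite{dyckhoff99},
but with attention to polarity. The following equivalences hold in LC.
\begin{align*}
(A\land B)\imp C&\equiv(A\imp C)\lor(B\imp C), &
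(A\lor B)\imp C&\equiv(A\imp C)\land(B\imp C),\\
A\imp(B\lor C)&\equiv(A\imp B)\lor(A\imp C), &
A\imp(B\land C)&\equiv(A\imp B)\land(A\imp C),\\
A\imp(B\imp C)&\equiv(A\imp C)\lor(B\imp C).
\end{align*}
Both calculi contain the basic rules and the following rules.
\begin{align*}
&I\rw X\mid Y, && I\imp D\rw X\imp D,\;Y\imp D
 &&\text{for each listed } I\equiv X\lor Y,\\
&I\rw X,Y, && I\imp D\rw X\imp D\mid Y\imp D
 &&\text{for each listed } I\equiv X\land Y,
\end{align*}
\[
((A\imp B)\imp C)\imp D\rw(B\imp C)\imp D\;\mid\;A\imp B,\;C\imp D .
\]
These are sound and invertible. For the last one this is clear under valuations with
$D=1$. If $D<1$, both sides say that $C\le D$ and that $C<B$ or $A\le B$. Call atoms
and $\bot$ \emph{elements}. Both calculi also contain, for elements $b$,
\[
(A\imp B)\imp C\rw B\imp A,\;B\imp C\;\mid\;C\quad(\mathrm W)
\qquad
\frac{\Gamma,A\seq b\qquad\Gamma,C\seq\Delta}{\Gamma,(A\imp b)\imp C\seq\Delta}
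\,(\mathrm S).
\]
Rule (W) is sound, since for $C<1$ its principal formula is true iff $B<A$ and
$B\le C$. Rule (S) is intuitionistically sound. The polarity-preserving calculus is
completed by (AC), $({\land}{\lor})$ and the first of the following rules. The
terminating calculus is completed by the second.
\[
\frac{\Gamma,(A\imp B)\imp A\seq B\lor E}{\Gamma\seq(A\imp B)\lor E}
\qquad\qquad
\frac{\Gamma,A\imp B\seq B\qquad\Gamma,B\imp A\seq A}{\Gamma\seq A\lor B}
\,(\mathrm{T2})
\]
Both are sound and invertible. For the first, $B<A$ holds iff $B<1$ and
$(A\imp B)\imp A$ is true. For the second, $A\lor B<1$ holds iff $A\le B<1$ or
$B\le A<1$. Termination of the calculus with (T2) follows as before, with $g$ now the
number of binary connectives in the succedent.

\paragraph{Completeness.}
In either calculus, invertible rules reduce a valid sequent, first in the succedent
and then in the antecedent, to valid sequents $\Gamma\seq\Delta$ of the following
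form. The succedent is empty or a disjunction of one or more elements. The members
of $\Gamma$ have the forms $a$, $a\imp b$ and $(a\imp b)\imp c$ with elements
$a,b,c$.

Draw an \emph{arc} from $a$ to $b$ for each member $a\imp b$, and from $b$ to $c$ for
each member $(a\imp b)\imp c$. An element is \emph{low} if a possibly empty path
leads from it to $\bot$ or to a disjunct of $\Delta$. We note:
\begin{quote}
$(*)$ A sequent of this form with a low element as a member of $\Gamma$ is derivable.
\end{quote}
Indeed, we follow a shortest path with (At) and (S), whose side premises are then
axioms.

Assume that no member of $\Gamma$ is a low element. Call a member $(a\imp b)\imp c$
\emph{active} if $c$ is low. Obtain $\Gamma'$ by replacing each active member by
$b\imp a$ and $b\imp c$. Let $\preceq$ be the least preorder on the elements with
$\bot$ at the bottom and $d\preceq e$ for all $d\imp e$ in $\Gamma'$. The low elements
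are closed downwards under $\preceq$. Give all other elements the value $1$. Map the
low ones monotonically to $[0,1)$, with $\bot\mapsto0$, so that strict inequalities
are preserved. If no active member had $a\preceq b$, this valuation would make
$\Gamma$ true and $\bigvee\Delta$ not true.

So some active member $(a\imp b)\imp c$ has $a\preceq b$. Then implications of
$\Gamma'$ lead from $a$ to $b$ or to $\bot$. A shortest such chain uses no implication
that starts in $b$. Apply (W) successively to all other active members, continuing with
the first premise, and then (S) to this one. The side premise of (S) is derived along
the chain with (At). In each remaining premise an active member has been replaced by
its consequent. That consequent is still low, since the only arc that has been lost
leads into it. So $(*)$ applies. This completes the proof of Theorem~\ref{thm-pos}.
\qed

\section{The Logics GSc and KC}
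\label{sec-neg}

\begin{thm}
\label{thm-neg}
No calculus for GSc or for KC is terminating, and none is polarity-preserving.
\end{thm}

In each case we exhibit a class of sequents that contains a valid sequent but no
axiom instance. We show that a rule instance with its conclusion in the class has a
premise that is in the class or is invalid. Then the class has no derivable member,
which contradicts completeness.

\subsection{GSc}

We use atoms $p_1,p_2,p_3,z$ and an infinite set $U$ of further atoms. For $i\ne j$
let $N_{ij}$ be the model with a root and two maximal worlds in which $p_i$ is forced
only at the first maximal world, $p_j$ only at the second, $z$ at both but not at the
root, and the atoms of $U$ everywhere. A formula over $\{p_i,p_j,z\}\cup U$
\emph{holds} if the root of $N_{ij}$ forces it. By symmetry this does not depend on
the choice of $i,j$. In all classical valuations below, $z$ and $U$ are true.

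\begin{lem}
\label{lem-C}
If a calculus is polarity-preserving or terminating, then there are a formula
$C(p_1,p_2)$ over $\{p_1,p_2\}\cup U$ that holds and a bit $e$ such that:
\begin{enumerate}
\item $C$ is classically false for $p_1=p_2=1-e$.
\item Each antecedent formula that descends from the antecedent formula $C$ and holds
is classically true for $p_1=p_2=e$.
\end{enumerate}
\end{lem}
\begin{proof}
For a polarity-preserving calculus take $C=\lnot(p_1\land p_2)$ and $e=0$. The
formulas in (2) are negative and classically true for $(p_1,p_2)=(1,0)$, hence also
for $(0,0)$.

For a terminating calculus consider the formulas over $\{p_1,p_2\}\cup U$ that hold
and are false for $(0,0)$ or for $(1,1)$. Let $C$ be one of least rank as an antecedent
formula. If it is false for both, replace its positive occurrences of $p_1$ and of $p_2$
by two fresh atoms from $U$. The result still holds and is false for $(1,1)$. It is
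antitone in $p_1,p_2$, hence true for $(0,0)$. By Lemma~\ref{lem-rank} its rank is no
larger. So we may assume that $C$ is true for exactly one pair $(e,e)$. Its proper
descendants satisfy (2) by minimality.
\end{proof}

Let $\Theta$ consist of the atoms of $U$ that occur in $C$ and the three formulas
$(\lnot p_i\lor\lnot\lnot p_i)\imp z$. The sequent
\[
\Theta,\;C(p_1,p_2),\;C(p_2,p_3),\;C(p_3,p_1)\;\seq\;z
\]
is valid in GSc. For in a countermodel each $p_i$ would be true at exactly one of two
maximal worlds. Two of the $p_i$ would agree, and so would both have the value $1-e$ at
some maximal world, contrary to Lemma~\ref{lem-C}(1).

Consider the class of sequents that consist of descendants of the signed formulas of
this sequent, and in which all antecedent formulas hold and no succedent formula holds.
It contains the sequent itself. Let $t_i$ be the classical valuation that gives $p_i$
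the value $1-e$ and the other two $p_j$ the value $e$. The maximal worlds of $N_{ij}$ are
the restrictions of $t_i$ and $t_j$. Every antecedent formula of a sequent in the class
is true under $t_1,t_2,t_3$. For a formula with at most one $p_i$ this follows by
persistence. A formula with two of them descends from a copy of $C$, and the third
valuation is covered by Lemma~\ref{lem-C}(2).

Consider an axiom or rule instance with its conclusion in the class. All its displayed
formulas can be evaluated in one model $N_{ij}$ of GSc. Apply Lemma~\ref{lem-sound} to
the instance with empty contexts. It cannot be an axiom, and some world of $N_{ij}$
refutes the displayed part of a premise. If this world is the root, the premise is in
the class. Otherwise it is a side premise, and $t_i$ or $t_j$ refutes it together with
its context. This proves Theorem~\ref{thm-neg} for GSc.

\subsection{KC and Termination}

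Assume a terminating calculus for KC. Call a formula \emph{shallow} if it is equivalent
in KC to one in which $\imp$ and $\lnot$ are nested at most $k+1$ deep. Shallow formulas
are closed under $\land$ and $\lor$. Over finitely many atoms there are only finitely many
of them up to equivalence. Since KC is not locally tabular, some formula is not shallow.
Let $A$ be one of least rank as an antecedent formula. By Lemma~\ref{lem-rank} we may
rename its atom occurrences apart. So assume that no atom occurs twice in $A$.

Among the formulas $P$ over $\voc(A)$ of nesting at most $k+1$ for which $A\land P$ is
not shallow, choose one that is minimal with respect to entailment. Then $P\not\models A$,
and $A\land P$ is consistent. For shallow $B,C$ over $\voc(A)$, minimality gives:
\begin{enumerate}
\item[(a)] If $A\land P\models B$, then $P\models B$.
\item[(b)] If $P\models B\lor C$, then $P\models B$ or $P\models C$.
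\end{enumerate}
For (b) note that one of $A\land P\land B$ and $A\land P\land C$ is not shallow. By (b),
$P$ entails $\lnot p$ or $\lnot\lnot p$ for each $p\in\voc(A)$. So $P$ has a single
classical model $t$ over $\voc(A)$, and $t$ satisfies $A$.

\paragraph{The Model.}
List $A$, the subformulas of $P$, and the formulas $\Side$ of the left rule instances with
principal formula $A$. For each listed $B$ with $P\not\models B$ take a finite rooted
KC-model whose root refutes $P\seq B$. Let $N$ be their union, with the greatest worlds
identified; all of these carry the valuation $t$. Let $A',P',t',N'$ be copies over new
atoms. Extend $N$ by the constant valuation $t'$ and $N'$ by the constant valuation $t$.
Identify their greatest worlds, and add a root $r$ that forces just the atoms entailed by
$P$ or by $P'$. The result $M$ is a model of KC. All worlds of $N$ force $A'$, and all
worlds of $N'$ force $A$.

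The root forces $P$, by the usual slash argument \cite{kleene}: a subformula $B$ of $P$ is
forced at $r$ iff $P\models B$. Indeed, if $P\not\models B$, then $B$ fails somewhere in
$N$. If $P\models B$, then all other worlds force $B$, and $r$ does so by induction on $B$,
with (b) for disjunctions. In the same way $r$ forces $P'$.

\paragraph{The Sequent.}
For a formula $\theta$ let $A^\theta$ result from $A$ by replacing each atom $y$ of depth
greater than $k$ by $y\lor\theta$ if it occurs positively, and by $y\land\lnot\theta$ if it
occurs negatively. Then $A^\bot\equiv A$ and $A\models A^\top$. The formula $A^\top$ is
shallow, since all deep atoms have in effect become constants. Hence $A$ has a deep atom,
and by (a) all worlds of $M$ force $A^\top$ and $(A')^\top$. For a new atom $x$ put
\[
A_1=A^{\lnot\lnot x},\qquad A_2=(A')^{\lnot x}.
\]
Because of $\lnot x\lor\lnot\lnot x$, the sequent $A_1,A_2\seq A\lor A'$ is valid in KC.

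Consider the class of sequents $\Gamma,A_1,A_2\seq\Delta$ such that $\Gamma\seq\Delta$ does
not contain $x$ and is refuted at $r$. It contains no axiom instance. For if $A_1$ or $A_2$
were displayed, it would be the only displayed formula, as no other has the same atoms; but
both are consistent. Otherwise $r$ would refute the displayed part.

Let a rule be applied to a principal formula without $x$. By Lemma~\ref{lem-sound}, some
world $w$ refutes the $x$-free part of a premise. If the premise lacks $A_1$, or if $w$ is in
$N'$, then $w$ refutes the whole premise when $x$ is false everywhere. If it lacks $A_2$, or
if $w$ is in $N$, then $w$ refutes it when $x$ is true everywhere. In the remaining case the
premise is in the class.

Let $A_1$ be principal; the case of $A_2$ is symmetric. The substitution that leads from $A$
to $A_1$ is injective, as the inserted formulas can be recognized by $x$. By
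Lemma~\ref{lem-lift} the instance comes from one with principal formula $A$, to which $\Side$
and $\Main$ now refer. Make $x$ false everywhere. Then the substitution has no effect on
truth, and $r$ forces $\Gamma,A_2$. If $P\not\models\Side$, then $\Side$ fails in $M$, so a
side premise is invalid. Otherwise $A\land P\models\Main$. The formulas in $\Main$ are
antecedent children of $A$, hence shallow. By (a), $r$ forces $\Main$ and so refutes a main
premise. Thus KC has no terminating calculus.

\subsection{KC and Polarity}

Assume a polarity-preserving calculus for KC, and let $n>k$ be even. We construct a model in
which a deep formula distinguishes two atoms, while occurrences of small depth in formulas of
uniform polarity do not.

\paragraph{The Model.}
The worlds are $r$, $t$, and the triples $(h,i,s)$ with $h\in\{1,2\}$, $0\le i\le n$ and
$s\in\{0,1,2\}$. The triples with the same $h$ form \emph{ladder} $h$. The \emph{level} of
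$(h,i,s)$ is $i$, and that of $r$ is $n$. Each world sees itself and $t$. Further, $(h,i,s)$
sees all $(h,j,s')$ with $j\le i-2$ and, if $i\ge1$, the worlds
\[
(h,i-1,s)\quad\text{and}\quad(h,i-1,e_i),\qquad
\text{where } e_i=2 \text{ for even } i \text{ and } e_i=0 \text{ for odd } i .
\]
The world $r$ sees everything seen by $(1,n,1)$ or $(2,n,1)$. This is a partial order with
greatest world $t$, so it validates KC. The atoms $l_0,\dots,l_{n-1},c,b_1,b_2$ are forced at
$t$. Apart from that, $l_i$ is forced at the worlds of level less than $i$, $c$ at the worlds
$(h,0,s)$ with $s\ge1$, and $b_h$ at the same worlds as $c$ except for $(h,0,1)$. Define
\[
K_0[Y]=Y,\qquad K_{i+2}[Y]=(K_i[Y]\imp l_i)\imp l_{i+1},\qquad K=K_n .
\]

\begin{lem}
\label{lem-deep}
The world $r$ forces $K[c]$, but neither $K[b_1]$ nor $K[b_2]$.
\end{lem}
\begin{proof}
Let $Y$ be $c$, $b_1$ or $b_2$. By persistence, a world of level $i+2$ forces $K_{i+2}[Y]$ iff
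each world of level $i+1$ that it sees does itself see a world of level $i$ that forces
$K_i[Y]$. Truth of $Y$ at $(h,0,s)$ is monotone in $s$. By the choice of the $e_i$ and induction
on even $i$, the world $(h,i,s)$ forces $K_i[Y]$ iff $(h,0,s)$ forces $Y$. Finally, $r$ forces
$K[Y]$ iff $(1,n,1)$ and $(2,n,1)$ do.
\end{proof}

Let $x,y$ be further atoms. A formula is \emph{increasing} (\emph{decreasing}) if
$x,y,c,b_1,b_2$ occur in it only positively (only negatively). It is \emph{uniform} if it is
one of the two. The atoms $l_i$ are not restricted.

\begin{lem}
\label{lem-blind}
Let $F(y)$ be uniform and without $x$, and let $y$ occur only at depth at most $k$. Then $r$
forces $F(c)$ iff it forces $F(b_h)$, for $h=1,2$.
\end{lem}
\begin{proof}
Write $b$ for $b_h$ and $(i,s)$ for $(h,i,s)$. On the other ladder and at $t$, the atoms $b$ and
$c$ agree. Let $Z$ relate $t$ to $t$, and $(i,s)$ to $(i,s')$ whenever $s\le s'$ and
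$(s,s')\ne(1,1)$. This relation is a bisimulation of the frame. One level down, match $s$ with
$s'$ and $e_i$ with $e_i$. Further down all worlds are seen, and each has a $Z$-predecessor and a
$Z$-successor. Induction on $F$, with no condition on depth, now gives for $w\,Z\,w'$:
\begin{equation}
\label{eq-Z}
\begin{aligned}
&\text{if $F$ is increasing and $w$ forces $F(c)$, then $w'$ forces $F(b)$;}\\
&\text{if $F$ is decreasing and $w'$ forces $F(b)$, then $w$ forces $F(c)$.}
\end{aligned}
\end{equation}
For $F=y$ note that $s\ge1$ implies $s'=2$.

Next let $w$ be $r$ or a world $(i,1)$, and let all occurrences of $y$ in the uniform formula $F$
have a depth less than the level of $w$. We show by induction on $F$ that $F(c)$ and $F(b)$ agree
at $w$. As $n>k$, this proves the lemma. For $F=y$ the level is positive and both are false.
Other atoms, $\bot$, $\land$ and $\lor$ are immediate, and $\lnot$ is treated like $\imp$.

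Let $F=F_1\imp F_2$ be increasing. Then $F(b)$ implies $F(c)$ in the model. Conversely, let
$v\ge w$ force $F_1(b)$ but not $F_2(b)$. We need a world above $w$ that forces $F_1(c)$ but not
$F_2(c)$. If $v$ is $t$ or lies on the other ladder, take $v$. If $v$ is $r$, or a world $(j,1)$
at most one level below that of $w$, take $v$ by the induction hypothesis. If $v$ is $(j,0)$ or
$(j,2)$, take $v$ by (\ref{eq-Z}). Otherwise $v=(j,1)$ and $w$ sees the whole level $j$ of the
ladder. Then take $(j,0)$, again by (\ref{eq-Z}). For decreasing $F$ exchange $b$ and $c$, and use
$(j,2)$ in the last case.
\end{proof}

\paragraph{The Sequent.}
Put $E_h=(\lnot\lnot x\land c)\lor b_h$. In the model, $E_h$ agrees with $c$ for $x:=\top$ and with
$b_h$ for $x:=\bot$. The sequent
\begin{equation}
\label{eq-KC}
K[E_1]\land K[c]\;\seq\;K[b_1]\lor K[E_2]
\end{equation}
is valid in KC: under $\lnot x$ the first conjunct gives the first disjunct, and under
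$\lnot\lnot x$ the second gives the second. Both formulas are uniform, and polarity preservation
passes uniformity on to children.

To a uniform signed formula $F$ with an occurrence of $x$ assign the constant $\varepsilon=\bot$ if it
is increasing and in the antecedent, or decreasing and in the succedent. Otherwise assign
$\varepsilon=\top$. Children that contain $x$ inherit this constant. Let $F^*$ result from $F$ by
replacing $x$
\begin{itemize}
\item by $\top$ within occurrences of the subformula $E_1$,
\item by $\bot$ within occurrences of the subformula $E_2$,
\item by $\varepsilon$ at all other occurrences, which we call \emph{loose}.
\end{itemize}
Formulas without $x$ are unchanged, and sequents are translated formula by formula. By the choice of
$\varepsilon$, a world that refutes $S^*$ still does so if loose occurrences receive other values.

Consider the class of sequents $S$ of uniform formulas such that $r$ refutes $S^*$. By
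Lemma~\ref{lem-deep} it contains (\ref{eq-KC}). If a world other than $r$ refutes $S^*$, then $S$ is
invalid. On ladder~1 and at $t$ put $x:=\top$, which is harmless for $E_2$ since $b_2$ agrees with $c$
there. On ladder~2 put $x:=\bot$.

Let $S$ be in the class and the conclusion of a rule instance with substitution $\sigma$. Let
$\varepsilon$ be the constant of the principal formula, or arbitrary if it has no $x$. Obtain $\sigma^*$ by
translating each value of $\sigma$ with this $\varepsilon$. For a schema $\beta$ of the rule, the formulas
$(\beta\sigma)^*$ and $\beta\sigma^*$ differ only at occurrences of $E_1$ or $E_2$ whose top connective
belongs to $\beta$. These have depth at most $k$. More precisely:
\begin{itemize}
\item for $\varepsilon=\bot$, such occurrences of $E_1$ mean $c$ in $(\beta\sigma)^*$ and $b_1$ in
$\beta\sigma^*$;
\item for $\varepsilon=\top$, such occurrences of $E_2$ mean $b_2$ in $(\beta\sigma)^*$ and $c$ in
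$\beta\sigma^*$;
\end{itemize}
and there are no other differences. By Lemma~\ref{lem-blind} both versions of the principal formula agree
at $r$. So $r$ refutes the conclusion of the instance with $\sigma^*$ and translated contexts. By
Lemma~\ref{lem-sound} some world refutes one of its premises. Passing from $\beta\sigma^*$ back to
$(\beta\sigma)^*$ in that premise preserves refutation by monotonicity, since $b_h$ implies $c$. So some
world refutes the translation of a premise of the original instance. This premise is in the class or is
invalid.

Finally, suppose that $S$ is an axiom instance with substitution $\sigma$. Give all loose occurrences in
$S^*$ the value $\bot$, and apply Lemma~\ref{lem-blind} to each displayed formula as above. Then $r$
refutes the instance with $\sigma^*$ for $\varepsilon=\bot$, contrary to Lemma~\ref{lem-sound}. This
completes the proof of Theorem~\ref{thm-neg}. \qed

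\section{Termination and Polarity Together}
\label{sec-both}

The two calculi for HT in Sect.~\ref{sec-pos} differ only in how they handle long disjunctions in the
succedent. We now show that these are a real obstacle.

\begin{thm}
\label{thm-both}
No calculus for HT, \BD\ or LC is both terminating and polarity-preserving.
\end{thm}

For LC we need a preparation. Let $U$ be an infinite set of atoms that always have the value $1$. Call a
formula over $\{a,b,p\}\cup U$ \emph{strict} if $a,p$ occur in it only positively, $b$ occurs only
negatively, and for the values
\[
(a,b,p)=\bigl(\tfrac12,\tfrac14,\tfrac34\bigr),\qquad
\bigl(\tfrac14,\tfrac14,1\bigr),\qquad
\bigl(\tfrac14,\tfrac14,\tfrac34\bigr)
\]
it is true at the first and second point but not at the third. An example is $(a\imp b)\imp p$.

\begin{lem}
\label{lem-strict}
In a terminating and polarity-preserving calculus, let $F$ be a strict antecedent formula of least rank.
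Each antecedent child of $F$ that is true at the first point is true at the third.
\end{lem}
\begin{proof}
Let $F'$ be a counterexample. It satisfies the polarity conditions but is not strict, so it is not true at
the second point. Its value there is not $0$, since this depends only on which atoms are $0$. So the value
is $\frac14$. Rename $p$ in $F'$ to a fresh atom of $U$. The result is true at the first point and has the
value $\frac14$ for $a=b=\frac14$.

Under the latter valuation, descend from the top through all subformulas of value $\frac14$. We never meet a
negation, and we enter an implication only through its consequent, its antecedent having the value $1$. A
conjunct that is not entered has the value $1$, and a disjunct that is not entered has the value $0$. The
atoms reached are positive occurrences, hence occurrences of $a$. Replace them by $p$ to obtain $F''$. At the
second and third point $F''$ has the value of $p$. At the first point it is true by monotonicity. So $F''$ is
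strict. But $F'$ is an instance of $F''$ under a substitution of atoms for atoms, and Lemma~\ref{lem-rank}
contradicts the choice of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-both}]
Assume such a calculus and let $n=2^k+1$. Under the hypotheses $\lnot\lnot p_1,\dots,\lnot\lnot p_n$, each
negative formula over $p_1,\dots,p_n$ is intuitionistically equivalent to $\bot$ or $\top$, and each positive
one to a lattice polynomial, possibly a constant. This follows by simultaneous induction, because under these
hypotheses the negation of a polynomial is constant. Call a positive formula \emph{full} if its polynomial is
$p_1\lor\dots\lor p_n$. Let $G$ be a full succedent formula of least rank. It contains all $p_i$. One of them,
say $p_1$, has no occurrence of depth at most $k$.

We choose a formula $E$, multisets $\Phi$ and $\Theta_0$, and valuations $v_1,\dots,v_n$. The index $j$ ranges
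over $2,\dots,n$.

\emph{For HT and \BD}, let $E=(\bigvee_jp_j)\imp(z\lor\lnot z)$ with a new atom $z$. Let $\Phi$ be empty and let
$\Theta_0$ consist of the $\lnot\lnot p_j$. The valuation $v_1$ gives all atoms the value $\frac12$, and $v_j$
differs from it by $p_j=1$.

\emph{For LC}, take $F$ from Lemma~\ref{lem-strict} and new atoms $a_j,b_j$. Let $\Phi$ consist of the formulas
$F_j=F(a_j,b_j,p_j)$, and let $E=\bigwedge_j((a_j\imp b_j)\imp a_j)$. Let $\Theta_0$ consist of the
$\lnot\lnot p_j$, the $\lnot\lnot a_j$, and the atoms of $U$ in $F$. The valuation $v_1$ puts all triples
$(a_j,b_j,p_j)$ at the first point. The valuations $v_j$ and $v_j^-$ differ from it by putting triple $j$ at the
second and at the third point, respectively.

In both cases the following hold.
\begin{enumerate}
\item[(i)] $\Theta_0\models\lnot\lnot E$ and $\Theta_0,\Phi\models E\lor\bigvee_jp_j$.
\item[(ii)] $v_i$ makes $\Theta_0,\Phi$ true, and of $E,p_2,\dots,p_n$ it makes exactly the $i$-th true.
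\item[(iii)] A positive formula with at most one atom that is true under $v_1$ is true under all $v_j$ and, for
LC, all $v_j^-$.
\end{enumerate}
Only the second part of (i) needs comment. For HT and \BD\ it is an instance of
$B\lor(B\imp(z\lor\lnot z))$, which holds in depth two. For LC suppose that $\Theta_0$ is true while $E$ and all
$p_j$ are not. Then $0<a_j\le b_j$ and $a_j<1$ for some $j$. Lower $b_j$ to $a_j$, and raise $p_j$ to a value
strictly between $\max(a_j,p_j)$ and $1$. This does not decrease $F_j$ and gives the order type of the third
point. So $F_j$ is not true.

Let $\tau$ substitute $E$ for $p_1$. By (i), $\Theta_0,\Phi\seq G\tau$ is valid. Consider all sequents
$\Theta,\Phi'\seq G\tau$ in which $\Phi'\subseteq\Phi$ and $\Theta$ consists of formulas as in (iii). Choose one
with a derivation of least height, and look at the last step. Its premises are valid.

Suppose that it is a left rule. The antecedent is true under $v_1$. Hence so are $\Side$ and, by
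Lemma~\ref{lem-sound}, $\Main$. So the displayed formulas $\Sigma$ of some main premise are true under $v_1$. If
the principal formula is in $\Theta$, this premise contradicts the choice of least height. If it is $F_j$, then
$\Sigma$ is true under $v_j^-$ by Lemma~\ref{lem-strict}, and so is the antecedent context. But $G\tau$ is not
true under $v_j^-$, so the premise is invalid.

Suppose that it is an axiom. The antecedent is consistent, so $G\tau$ is displayed. It is the only displayed
formula, as no antecedent formula contains both $p_2$ and $p_3$. We may thus regard the step as a right rule
without premises.

So the step is a right rule. As $E$ contains a new atom, $\tau$ is injective on formulas over $p_1,\dots,p_n$. By
Lemma~\ref{lem-lift} the step comes from an instance with principal formula $G$. The residue $\rho$ of that instance
is positive and entails $G$. Since the premises are valid, $\rho\tau$ is true under each $v_i$. By (ii), the
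polynomial of each conjunct $\bigwedge\Sigma\imp\bigvee\Lambda$ of $\rho$ is implied by each $p_i$. It is therefore
$\top$ or $p_1\lor\dots\lor p_n$. It cannot always be $\top$, as $G$ is not true when all atoms are $\frac12$. So some
conjunct is full. In this conjunct $\bigwedge\Sigma$ is negative, hence constant, and so $\Lambda$ consists of a full
formula. That formula is a succedent child of $G$, which contradicts the choice of $G$.
\end{proof}

We can now assemble the classification.

\begin{thm}
\label{thm-main}
Let $L$ be an intermediate propositional logic in the language with $\bot,\lnot,\land,\lor,\imp$. For finite
single-succedent semi-analytic calculi the following are equivalent.
\begin{enumerate}
\item $L$ has a polarity-preserving calculus.
\item $L$ has a terminating calculus.
\item $L$ is one of IPC, LC, \BD, HT, CPC.
\end{enumerate}
Moreover, $L$ has a calculus with both properties iff it is IPC or CPC. For each logic in (3) there is a calculus from
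whose derivations Maehara's method extracts Craig-Lyndon interpolants directly.
\end{thm}
\begin{proof}
By Sect.~\ref{sec-maehara} and Theorem~\ref{thm-maks}, only seven logics can have a calculus. They are covered by
Theorems~\ref{thm-pos}, \ref{thm-neg} and~\ref{thm-both}. The last claim follows from Sect.~\ref{sec-maehara},
applied to the polarity-preserving calculi of Sect.~\ref{sec-pos}.
\end{proof}

\section{Conclusion}
\label{sec-concl}

Interpolation bounds the number of intermediate logics with a terminating or a polarity-preserving finite
single-succedent semi-analytic calculus by seven. The exact number is five for each property and two for their
combination. So even uniform Lyndon interpolation does not guarantee either kind of calculus. For KC, polarity
preservation already fails on the sequents (\ref{eq-KC}), which have the form $A\seq B$ of an interpolation problem.

For HT, neither the operator ``not here'' nor the conversion of a preliminary interpolant in \cite{w1} is needed for
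Craig-Lyndon interpolation. What must be given up with polarity-preserving rules in our format is termination of the
calculus. In practice this is a mild loss, since only (AC) causes loops and the completeness proof provides a
terminating search strategy. We have not compared the sizes of the resulting proofs with those of \cite{w1}.

Our terminating calculi for \BD\ and HT distinguish $\lnot A$ from $A\imp\bot$. We have not determined whether the
terminating case changes when negation is only an abbreviation. Our counterexample for GSc distributes its atoms over
several formulas. It leaves open whether finitely many sound polarity-preserving rules can derive all sequents
$A\seq B$ that are valid in GSc.

The notions of rank and depth do not depend on intuitionistic logic. It remains to be seen which of the modal and
substructural logics with interpolation that are left undecided in \cite{tj1,tj2} they exclude.

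\end{document}
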